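# Learning Small BDDs on Large Domains: Fixed-Parameter Approximations and Their Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary decision diagrams (BDDs) classify data by threshold tests arranged in a directed acyclic graph. A BDD of size $s$ with at most $t$ errors on $n$ examples can be found in $\mathcal O((6s^2\delta D(t+1))^s\cdot sn)$ time, where $D$ is the domain size and $\delta$ bounds the Hamming distance between examples [Komusiewicz et al., ICML 2025]. On numerical and noisy data, both $D$ and $t$ can be of order $n$. We determine, up to a constant factor, what it costs to remove them from the exponential term. For two classes, whenever such a BDD exists, we find one of size at most $(2\delta+1)s$ with at most $(1+\varepsilon)t$ errors in $(32s^3\delta/\varepsilon)^{2s}$ times polynomial time. A size factor linear in $\delta$ is necessary unless FPT = W[1], even for $t=0$ and a fixed number of features. Under Gap-ETH, no constant size factor allows $\varepsilon=0$.

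We then consider $t=0$ and arbitrary tests, any $m$ of which split the data into $\mathcal O(m^\alpha)$ cells, for a fixed integer $\alpha\ge1$. Here we determine the threshold exactly under the ETH: the best fixed-parameter approximation ratio is the size of a smallest BDD that recovers a bit from copies of which at most $\alpha$ are corrupted. For $\alpha=1$ it is 4.

## 1. Introduction

Binary decision diagrams (BDDs) generalize decision trees by letting different paths share vertices. Sharing can make a classifier much smaller and thus easier to inspect, which has motivated heuristic and exact methods for learning small BDDs (Oliver, 1993; Hu et al., 2022; Florio et al., 2023). Throughout, the *size* of a BDD is its number of inner vertices.

For decision trees, the complexity of size minimization is well understood. Ordyniak & Szeider (2021) gave an algorithm that is efficient when three quantities are small: the size $s$, the largest number $\delta$ of features in which two examples differ, and the domain size $D$. Eiben et al. (2023) showed that $D$ is not needed. This matters because a numerical feature may take a different value on every example.

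For BDDs, Ordyniak et al. (2024) obtained tractability for $s+\delta+D$. Komusiewicz et al. (2025) greatly improved the running time by carrying over the witness paradigm for trees (Komusiewicz et al., 2023), and they also allowed $t$ errors. Their bound $\mathcal O((6s^2\delta D(t+1))^s\cdot sn)$ becomes $n^{\Theta(s)}$ as soon as $D$ or $t$ is proportional to the number $n$ of examples. They showed that, when both are large, the exact problem is intractable already for four features. This leaves open how good a BDD can be learned efficiently from numerical and noisy data. We answer this question up to a constant factor.

**Problem statements.** The input is a set $E\subseteq\mathbb R^d$ of examples with a labeling $\lambda$ by two classes.

> ERROR BOUNDED-SIZE BDD (ERROR BSBDD)
> *Instance:* A data set $(E,\lambda)$ and integers $s\ge1$ and $t\ge0$.
> *Task:* Find a BDD of size at most $s$ that misclassifies at most $t$ examples.

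The case $t=0$ is called BSBDD, and its solutions are called *perfect*. A *$(g,h)$-approximation* returns a BDD of size at most $gs$ with at most $ht$ errors whenever the instance has a solution. For BSBDD we speak of a *$g$-approximation*.

**Methods.** An algorithm is *fixed-parameter tractable* (FPT) for a parameter $p$ if it runs in $f(p)\cdot|I|^{\mathcal O(1)}$ time, where $f$ is computable and $|I|$ is the input size. Our lower bounds assume FPT $\ne$ W[1], the Exponential Time Hypothesis (ETH), or its gap version Gap-ETH.

Known techniques give approximations whose ratio is unbounded. Boosting (Freund, 1995) combines $\mathcal O(\log n)$ inaccurate classifiers into a perfect majority vote. Moran & Yehudayoff (2016) reduce the number of voters to the order of the dual VC-dimension, which for BDDs still grows with $s$. Low VC-dimension has also been used in parameterized covering problems (Badanidiyuru et al., 2012; Kundu et al., 2026). We know of no earlier FPT algorithm for BDDs on unbounded domains whose ratio is independent of $s$ and $n$.

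We combine branching on misclassified examples, as in the witness paradigm, with classifiers that may abstain (Rivest & Sloan, 1988) and iterative reweighting (Clarkson, 1995; Brönnimann & Goodrich, 1995). For general tests we also use the counting argument behind the fractional Helly theorem of Matoušek (2004).

**Results.** Our main algorithm is a $(2\delta+1,1+\varepsilon)$-approximation for ERROR BSBDD with running time $(32s^3\delta/\varepsilon)^{2s}\cdot|I|^{\mathcal O(1)}$ (Theorem 3.1). It does not try to locate the thresholds of an optimal BDD. Instead it finds many BDDs that abstain close to their thresholds, and it arranges that no two of them abstain on the same feature value. Some BDD among any $\delta+1$ of them then gives an answer, so they can be run one after another.

Both losses are necessary. Unless FPT = W[1], BSBDD has no FPT $g$-approximation on data with $32g+16$ features (Theorem 4.1). Since $\delta\le d$, the best FPT ratio is $\Theta(\delta)$, and likewise $\Theta(d)$. This is in contrast to decision trees, where the ratio is 1. Under Gap-ETH, insisting on at most $t$ errors rules out every constant size factor, even for $D=2$ and $\delta\le4$ (Proposition 4.3).

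We then turn to general tests, such as oblique hyperplanes. Suppose that any $m$ tests split the data into at most $c\,m^\alpha$ cells. Let $\beta(\alpha)$ be the size of a smallest BDD that recovers a bit from copies of which at most $\alpha$ are flipped. For all fixed $c$ and $\alpha$, BSBDD has an FPT $\beta(\alpha)$-approximation (Theorem 3.8). Under the ETH, every smaller constant ratio fails for some $c$ (Theorem 4.2). Proofs marked with (★) are given in the appendix.

## 2. Preliminaries

We write $[n]:=\{1,\dots,n\}$, and $e[i]$ for the $i$th entry of a vector $e$. A *data set* $(E,\lambda)$ consists of a list $E$ of $n$ examples in $\mathbb R^d$ and a labeling $\lambda\colon E\to\{\text{blue},\text{red}\}$. Repetitions are allowed, but equal vectors have equal labels. The largest number of values of a feature is $D$. The largest number of features in which two examples differ is $\delta$, and we assume $\delta\ge1$.

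A *cut* compares one feature with a threshold and splits $E$ into two nonempty sides. A *BDD* is a rooted directed acyclic graph with at most one leaf per class. Every other vertex is a *split vertex*; it carries a cut and has a left and a right child. An example starts at the root, follows the cuts, and receives the class of the leaf it reaches. It is *dirty* if this class is wrong. In our constructions we tolerate unreachable vertices, vertices with equal children, and constant tests, since these can be removed without changing the classification.

A *shape* consists of vertices $v_1,\dots,v_s$ with root $v_1$ and the two leaves, where each $v_j$ has its children among the later vertices and the leaves. There are at most $(s+1)^{2s}$ shapes. After padding, every BDD of size at most $s$ is a shape together with a cut at each $v_j$.

A *weighting* of a finite set is a probability distribution on it. We use the following standard lemma.

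**Lemma 2.1.** *Let $U$ be a nonempty finite set and $\gamma>0$. Suppose that an oracle returns, for each weighting $w$ of $U$, a set $X\subseteq U$ with $w(X)\le\gamma$. Then $T=\lceil\ln(2|U|)/\gamma\rceil$ calls yield sets $X_1,\dots,X_T$ such that each element lies in at most $3\gamma T$ of them.*

*Proof.* Start with weight 1 on every element. Call the oracle on the normalized weights, double the weights in the returned set, and repeat. The final total weight is at most $|U|(1+\gamma)^T\le\exp(2\gamma T)$. An element that lies in $k$ sets has weight $2^k$, so $k\le2\gamma T/\ln2\le3\gamma T$. □

## 3. Gap-BDD-Algorithm

### 3.1. An Approximation Algorithm for ERROR BSBDD

**Theorem 3.1.** *There is a deterministic algorithm that, given an instance of ERROR BSBDD and $\varepsilon\in(0,1]$, runs in $(32s^3\delta/\varepsilon)^{2s}\cdot|I|^{\mathcal O(1)}$ time. It either correctly reports that the instance has no solution or returns a BDD of size at most $(2\delta+1)s$ with at most $(1+\varepsilon)t$ errors.*

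We may assume $s,t\le n$. Since the number of errors is an integer, we may also assume $\varepsilon\ge1/(n+1)$. Set

$$\varepsilon':=\varepsilon/3,\qquad m:=\delta+\lceil\delta/\varepsilon'\rceil,\qquad\gamma:=\frac1{8sm},\qquad\eta:=\frac\gamma s.$$

We first normalize the data. Fix an example $e_0$ and replace each feature $i$ by the two features $\max(0,e[i]-e_0[i])$ and $\max(0,e_0[i]-e[i])$. Now all entries are nonnegative, and each example has at most $\delta$ nonzero entries.

An *item* of an example $e$ is a pair $(i,e[i])$ with $e[i]>0$. Let $V$ be the set of all items. Up to exchanging sides, the original cuts are exactly the tests "$e[i]\ge p$" with $(i,p)\in V$. We let an example go right if it passes the test. Thus it suffices to work with the normalized data.

A *gap BDD* $G$ is a shape in which each vertex $v_j$ is open or closed.

- An *open* vertex sends every example to the left.
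- A *closed* vertex carries a triple $(i,a,b)$ with $a\le b$ and $(i,a),(i,b)\in V$. It sends $e$ to the left if $e[i]<a$ and to the right if $e[i]\ge b$. If $a\le e[i]<b$, then the computation stops and $G$ *abstains* on $e$.

The *gap* of a closed vertex is $\{(i,x)\in V:a\le x<b\}$, and $\mathsf{Gap}(G)$ is the union of all gaps. If $G$ abstains on $e$, then an item of $e$ lies in $\mathsf{Gap}(G)$. Otherwise $G$ *decides* $e$. An example is dirty in $G$ if $G$ decides it wrongly. We call $G$ *good* if it has at most $(1+\varepsilon')t$ dirty examples.

Given a weighting $w$ of $V$, we divide the nonzero values of each feature into *runs*. Scan the values in increasing order and end the current run as soon as its weight exceeds $\eta$, or when the values are exhausted. Each feature has at most $1/\eta+1$ runs. If a run of feature $i$ has first value $a$ and last value $b$, then the gap of $(i,a,b)$ has weight at most $\eta$.

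For each shape, we call Algorithm 1 on the gap BDD in which all vertices are open.

---

**Algorithm 1:** `Close`

**Input:** A gap BDD $G$ and the runs for a weighting $w$.
**Output:** A good gap BDD or $\bot$.

1. $W\leftarrow$ the dirty examples of $G$
2. **if** $|W|\le(1+\varepsilon')t$ **then return** $G$
3. $F\leftarrow$ the features that are nonzero in at least $\varepsilon'|W|/(2s)$ examples of $W$
4. **forall** open vertices $v$, features $i\in F$, and runs $[a,b]$ of $i$ **do**
5. &emsp;$G'\leftarrow$ `Close`($G$ with $v$ closed by $(i,a,b)$)
6. &emsp;**if** $G'\ne\bot$ **then return** $G'$
7. **return** $\bot$

---

**Lemma 3.2.** *For each weighting $w$ of $V$, these calls take $(32s^3\delta/\varepsilon)^{2s}$ times polynomial time in total. Every gap BDD $G$ they return is good and satisfies $w(\mathsf{Gap}(G))\le\gamma$. If the instance has a solution, then some call returns a gap BDD.*

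*Proof.* We start with the running time. The examples in $W$ have at most $\delta|W|$ nonzero entries, so $|F|\le2s\delta/\varepsilon'=6s\delta/\varepsilon$. Since $m\le5\delta/\varepsilon$, a feature has at most $8s^2m+1\le41s^2\delta/\varepsilon$ runs. Hence Line 4 creates at most $246s^4\delta^2/\varepsilon^2$ branches. The recursion depth is at most $s$, and there are at most $(4s^2)^s$ shapes. This gives the claimed bound.

A returned gap BDD is good by Line 2. It has at most $s$ gaps, each of weight at most $\eta$.

Now let $B$ be a solution, and let "$e[i_v]\ge p_v$" be its test at vertex $v$. Say that $G$ *fits* $B$ if it has the same shape and every closed vertex $v$ carries a triple $(i_v,a,b)$ with $a\le p_v\le b$. One of the initial gap BDDs fits $B$. We show that if $G$ fits $B$ and is not good, then some branch in Line 4 also fits $B$. Since every branch closes a vertex, this proves the last claim.

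We have $t<|W|/(1+\varepsilon')$. Thus more than $\varepsilon'|W|/2$ examples of $W$ are classified correctly by $B$. Such an example $e$ reaches different leaves in $G$ and in $B$. Let $v$ be the first vertex at which its two paths take different arcs.

A closed vertex that does not abstain moves $e$ in the same direction as $B$ does. So $v$ is open, and $e$ goes left in $G$ and right in $B$. In particular, $e[i_v]\ge p_v>0$. One open vertex $v$ arises in this way for at least $\varepsilon'|W|/(2s)$ examples, and therefore $i_v\in F$. Closing $v$ with the run of $i_v$ that contains $p_v$ gives a gap BDD that fits $B$. □

Different weightings may lead to entirely different gap BDDs, none of which needs to fit $B$. This does not matter, since we use only that they are good.

**Lemma 3.3.** *With polynomially many applications of Lemma 3.2, we can either conclude that there is no solution or find good gap BDDs $G_1,\dots,G_m$ such that the sets $\mathsf{Gap}(G_j)$ are pairwise disjoint.*

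*Proof.* Apply Lemma 2.1 with $U=V$, using Lemma 3.2 as the oracle. If an application returns nothing, then there is no solution. Otherwise we obtain a list of $T$ good gap BDDs such that each item lies in at most $3\gamma T$ of their gap sets.

Two entries of the list *conflict* if their gap sets intersect. Gaps are intervals, so of two intersecting gaps one contains the smallest item of the other. Orient each conflict from $G$ to $G'$ in such a way that $\mathsf{Gap}(G')$ contains the smallest item of a gap of $G$. Every out-degree is at most $3s\gamma T$. Hence every nonempty subgraph of the conflict graph has a vertex of degree at most $6s\gamma T$.

Repeatedly select such a vertex and delete it together with its neighbors. Since $\gamma T\ge\ln2>1/2$, the number of selected entries is at least

$$\frac{T}{6s\gamma T+1}\ge\frac1{8s\gamma}=m.$$

No two of them conflict. □

Chaining an arbitrary choice of $\delta+1$ of these gap BDDs could multiply the number of errors by $\delta+1$. The next lemma avoids this by choosing them carefully.

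**Lemma 3.4.** *From $G_1,\dots,G_m$ as in Lemma 3.3, we can compute in polynomial time a BDD of size at most $(2\delta+1)s$ with at most $(1+\varepsilon)t$ errors.*

*Proof.* An example has at most $\delta$ items and the gap sets are disjoint. Thus at most $\delta$ of the $G_j$ abstain on it. Let $\mathsf{dec}(e)\ge m-\delta$ be the number of $G_j$ that decide $e$, and let $\mathsf{err}(e)$ be the number in which $e$ is dirty. Define $\mathsf{price}(e):=\mathsf{err}(e)/\mathsf{dec}(e)$, and extend this additively to sets. Then

$$\mathsf{price}(E)\le\frac{m(1+\varepsilon')t}{m-\delta}\le(1+\varepsilon')^2t\le(1+\varepsilon)t.\tag{1}$$

We choose $\delta+1$ distinct indices one after another. Let $R$ be the set of examples on which all gap BDDs chosen so far abstain, and let $J\neq\emptyset$ be the set of indices not yet chosen. Only indices in $J$ contribute to $\mathsf{dec}(e)$ and $\mathsf{err}(e)$ for $e\in R$. Therefore

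$$\sum_{j\in J}|\{e\in R:e\text{ is dirty in }G_j\}|=\sum_{e\in R}\mathsf{err}(e)=\sum_{j\in J}\mathsf{price}(\{e\in R:G_j\text{ decides }e\}).$$

So for some $j\in J$, the number of examples of $R$ that are dirty in $G_j$ is at most the price of the examples of $R$ that $G_j$ decides. We choose this $j$. After $\delta+1$ steps, $R$ is empty.

Classify each example by the first chosen gap BDD that decides it. The sets decided in the different steps partition $E$. The number of errors is thus at most $\mathsf{price}(E)$, which is bounded by (1).

It remains to write this classifier as a BDD. Bypass all open vertices. In each of the first $\delta$ chosen gap BDDs, replace a closed vertex $(i,a,b)$ by the two tests "$e[i]\ge a$" and "$e[i]\ge b$", and direct the abstaining outcome to the root of the next gap BDD. The last gap BDD decides every example that reaches it, so there the single test "$e[i]\ge b$" suffices. After merging leaves of the same class, the size is at most $2\delta s+s$. □

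*Proof of Theorem 3.1.* Apply Lemma 3.3 and then Lemma 3.4. We have $T=\mathcal O(sm\log(2|V|))$, and the weights in Lemma 2.1 have $\mathcal O(T+\log|V|)$ bits. Hence all work beyond the search trees of Lemma 3.2 contributes a polynomial factor. □

Taking $\varepsilon=1/(t+1)$ removes the loss in the number of errors.

**Corollary 3.5.** *ERROR BSBDD has a $(2\delta+1,1)$-approximation with running time $(32s^3\delta(t+1))^{2s}\cdot|I|^{\mathcal O(1)}$. In particular, BSBDD has a $(2\delta+1)$-approximation that is FPT for $s+\delta$.*

### 3.2. Extension to More General Tests

Any explicit finite family of tests can be written as a list of binary features, and then the tests become cuts. This typically makes $\delta$ large, so we use a different measure of dimension. A *cell* of a set of cuts is a maximal nonempty set of examples on which each of these cuts is constant.

For $c\ge1$ and an integer $\alpha\ge1$, a data set is *$(c,\alpha)$-bounded* if every $k\ge1$ cuts have at most $c\,k^\alpha$ cells. This is a bound on the dual shatter function of the cuts. For example, halfspace tests on points in $\mathbb R^d$ give $\alpha=d$, and for fixed $d$ the distinct halfspace tests can be listed in polynomial time.

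**Definition 3.6.** A Boolean function $\varphi$ on finitely many variables is *$\alpha$-tolerant* if, for both $b\in\{0,1\}$, we have $\varphi(y)=b$ whenever at most $\alpha$ entries of $y$ differ from $b$. Let $\beta(\alpha)$ be the smallest size of a BDD that computes an $\alpha$-tolerant function, on any number of variables.

An $\alpha$-tolerant function depends on at least $2\alpha+1$ variables. Otherwise some assignment to its relevant variables would be within distance $\alpha$ of both constant assignments.

**Proposition 3.7.** *We have $\beta(1)=4$ and $2\alpha+2\le\beta(\alpha)\le(\alpha+1)^2$. Moreover, $\beta(\alpha)=\mathcal O(\alpha\log^3\alpha)$.*

*Proof.* The majority of $2\alpha+1$ variables is $\alpha$-tolerant. Counting the zeros and ones read so far, each up to $\alpha$, computes it with $(\alpha+1)^2$ split vertices. The asymptotic bound holds because the majority of $k$ variables has BDDs of size $\mathcal O(k\log^3k)$ (Sinha & Thathachar, 1997).

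A 1-tolerant BDD of size at most 3 would test three variables once each and compute their majority. The children of its root would compute the conjunction and the disjunction of the other two variables. This is impossible, since one of the two remaining split vertices has only leaves as children. So $\beta(1)=4$.

Finally, fixing one tested variable to 0 and another to 1 turns an $\alpha$-tolerant BDD into an $(\alpha-1)$-tolerant one and removes at least two split vertices. Hence $\beta(\alpha)\ge\beta(\alpha-1)+2$. □

**Theorem 3.8.** *Fix $c$ and $\alpha$. Given a $(c,\alpha)$-bounded data set that has a perfect BDD of size at most $s$, we can compute in $(2s)^{\mathcal O(s)}\cdot|I|^{\mathcal O(1)}$ time*

1. *a perfect BDD of size at most $\beta(\alpha)s$, and*
2. *$2\alpha+1$ BDDs, each of size at most $s$, whose majority vote is perfect.*

*Proof.* Let $q:=\beta(\alpha)$ and $j:=\alpha+1$. In this proof, set

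$$m:=\Big\lceil 8c\,s^\alpha j^j\tbinom qj\Big\rceil,\qquad\gamma:=\frac1{6m}.$$

We will find $q$ BDDs of size at most $s$ such that each example is dirty in at most $\alpha$ of them.

*Step 1: Small weighted error.* Let $w$ be a weighting of $E$. The distance of two cuts is the weight of the symmetric difference of their left sides. Greedily choose a maximal set $N$ of cuts with pairwise distances greater than $\gamma/s$.

The left sides of the cuts have VC-dimension bounded in terms of $c$ and $\alpha$. Indeed, if they shatter $2^k$ examples, then these examples lie in $2^k$ different cells of some $k$ cuts (Assouad, 1983), which forces $2^k\le ck^\alpha$. By the packing theorem of Haussler (1995), a family of VC-dimension $\nu$ with pairwise distances at least $\rho$ has at most $\mathrm e(\nu+1)(2\mathrm e/\rho)^\nu$ members. So $|N|=(2s)^{\mathcal O(1)}$.

Replace each cut of a perfect BDD by a cut of $N$ at distance at most $\gamma/s$. The examples whose path changes have total weight at most $\gamma$. Hence, by trying all shapes with all cuts from $N$, we find a BDD whose dirty examples have weight at most $\gamma$. This takes $(2s)^{\mathcal O(s)}$ times polynomial time.

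Lemma 2.1 now gives BDDs $B_1,\dots,B_T$, with $T=\mathcal O(m\log(2n))$, such that each example is dirty in at most $T/(2m)$ of them.

*Step 2: Few tuples share an error.* Call a tuple in $[T]^j$ *bad* if some example is dirty in all of its BDDs, and fix one such example for each bad tuple. Let $\phi$ be the fraction of bad tuples. The following count is that of Matoušek (2004).

Draw $i_1,\dots,i_m$ independently and uniformly from $[T]$. The *pattern* of an example is the set of all $\ell\in[m]$ for which it is dirty in $B_{i_\ell}$. Consider a $j$-element set $J\subseteq[m]$. With probability $\phi$, the tuple $(i_\ell)_{\ell\in J}$ is bad. Conditioned on such a tuple, a union bound shows that its fixed example is dirty in none of the other drawn BDDs with probability at least $1/2$. So $J$ is a pattern with probability at least $\phi/2$.

On the other hand, the pattern of an example is determined by its label and its cell with respect to at most $sm$ cuts. Thus

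$$\frac\phi2\Big(\frac mj\Big)^j\le\frac\phi2\binom mj\le2c(sm)^\alpha.$$

Since $j=\alpha+1$, this gives $\phi\le4cs^\alpha j^j/m\le1\big/\big(2\binom qj\big)$.

*Step 3: Voting.* By a union bound, some tuple in $[T]^q$ has no bad subtuple of length $j$. We find one by trying all $T^q$ tuples. Each example is dirty in at most $\alpha$ of the corresponding $q$ BDDs. The majority of any $2\alpha+1$ of them is perfect, which proves the second claim.

For the first claim, take an $\alpha$-tolerant BDD of size $q$. It tests at most $q$ variables. Assign distinct positions of the tuple to these variables. Replace each split vertex by a copy of the BDD assigned to its variable, using the two children of the vertex in place of the leaves of the copy. The result is perfect and has size at most $qs$. □

For instance, BDDs with oblique cuts in $\mathbb R^d$ have an FPT $(d+1)^2$-approximation for each fixed $d$.

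The proof also applies to arbitrary functions of $s$ cuts. In Step 1, choose $s$ cuts from $N$ and label each cell by its heavier class. Steps 2 and 3 then give the following.

**Corollary 3.9.** *Fix $c$ and $\alpha$. If $s$ cuts of a $(c,\alpha)$-bounded data set have only monochromatic cells, then at most $(2\alpha+1)s$ cuts with this property can be found in $(2s)^{\mathcal O(s)}\cdot|I|^{\mathcal O(1)}$ time.*

## 4. Lower Bounds

We next show that the losses in Section 3 cannot be avoided. A classifier *uses* a set of cuts if its output is a function of their outcomes. A BDD of size $s$ uses at most $s$ cuts.

Our first bound shows that the factor $2\delta+1$ has the right order of growth. It holds whatever form the output classifier takes.

**Theorem 4.1 (★).** *Let $g\ge1$ be an integer. Unless FPT = W[1], no algorithm that is FPT for $s$ distinguishes the following two cases on data sets with $d=32g+16$ features:*

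- *there is a perfect BDD of size at most $s$;*
- *no perfect classifier uses at most $gs$ cuts.*

Together with Corollary 3.5, this places the best FPT ratio for BSBDD with $d\ge48$ features between $\lfloor(d-16)/32\rfloor$ and $2d+1$. The same bounds hold with $\delta$ in place of $d$.

For $(c,\alpha)$-bounded data, the ratios of Section 3.2 are exactly optimal.

**Theorem 4.2 (★).** *Assume the ETH. For each integer $\alpha\ge1$ and each $\varepsilon\in(0,1]$ there is a constant $c$ such that the following holds. On $(c,\alpha)$-bounded data sets with binary features, no algorithm that is FPT for $s$ distinguishes the case that a perfect BDD of size at most $s$ exists from*

1. *the case that no perfect BDD has size at most $(\beta(\alpha)-\varepsilon)s$, nor from*
2. *the case that no perfect classifier uses at most $(2\alpha+1-\varepsilon)s$ cuts.*

The two thresholds differ by Proposition 3.7. For $\alpha=1$, an efficient learner needs three times as many cuts as the optimal BDD has vertices, and four times as many vertices if it must return a single BDD.

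Finally, when $t$ is not a parameter, the factor $1+\varepsilon$ in Theorem 3.1 cannot be replaced by 1.

**Proposition 4.3 (★).** *Assume Gap-ETH. For no constant $g$ does ERROR BSBDD have a $(g,1)$-approximation that is FPT for $s$, even if $D=2$ and $\delta\le4$.*

## 5. Conclusion

The domain size and the number of errors can both be removed from the exponential part of the running time for learning BDDs. The price is a factor $2\delta+1$ in size and a factor $1+\varepsilon$ in errors. Under standard assumptions, the first factor is optimal up to a constant and the second cannot be dropped. For general tests with polynomially many cells, we identified the exact threshold for perfect BDDs under the ETH.

Several questions remain. We have not determined the leading constant for axis-parallel cuts. We do not know whether $\beta(\alpha)=\mathcal O(\alpha)$, which by Theorems 3.8 and 4.2 is now a purely combinatorial question about branching programs. Our lower bounds are not for halfspace tests, where better ratios may be possible, and our algorithms do not preserve orderedness of BDDs. Finally, we have not implemented Algorithm 1. It would be interesting to see whether runs and abstention can be combined with the pruning rules of Komusiewicz et al. (2025).

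## References

Assouad, P. Densité et dimension. *Ann. Inst. Fourier*, 33(3), 1983.

Badanidiyuru, A., Kleinberg, R., and Lee, H. Approximating low-dimensional coverage problems. *SoCG*, 2012.

Brönnimann, H. and Goodrich, M. T. Almost optimal set covers in finite VC-dimension. *Discrete Comput. Geom.*, 14, 1995.

Chalermsook, P., Cygan, M., Kortsarz, G., Laekhanukit, B., Manurangsi, P., Nanongkai, D., and Trevisan, L. From Gap-ETH to FPT-inapproximability: Clique, Dominating Set, and more. *FOCS*, 2017.

Clarkson, K. L. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42(2), 1995.

Dinur, I. The PCP theorem by gap amplification. *J. ACM*, 54(3), 2007.

Dinur, I. and Steurer, D. Analytical approach to parallel repetition. *STOC*, 2014.

Eiben, E., Ordyniak, S., Paesani, G., and Szeider, S. Learning small decision trees with large domain. *IJCAI*, 2023.

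Florio, A. M., Martins, P., Schiffer, M., Serra, T., and Vidal, T. Optimal decision diagrams for classification. *AAAI*, 2023.

Freund, Y. Boosting a weak learning algorithm by majority. *Inf. Comput.*, 121(2), 1995.

Guruswami, V., Lin, B., Ren, X., Sun, Y., and Wu, K. Parameterized Inapproximability Hypothesis under ETH. *STOC*, 2024a. arXiv:2311.16587.

Guruswami, V., Ren, X., and Sandeep, S. Baby PIH: Parameterized inapproximability of Min CSP. *CCC*, 2024b. arXiv:2310.16344.

Haussler, D. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Comb. Theory A*, 69(2), 1995.

Hu, H., Huguet, M.-J., and Siala, M. Optimizing binary decision diagrams with MaxSAT for classification. *AAAI*, 2022.

Komusiewicz, C., Kunz, P., Sommer, F., and Sorge, M. On computing optimal tree ensembles. *ICML*, 2023.

Komusiewicz, C., Schidler, A., Sommer, F., Sorge, M., and Staus, L. P. Learning minimum-size BDDs: Towards efficient exact algorithms. *ICML*, 2025.

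Kundu, M., Saha, S., Saurabh, S., and Upasana, A. Fixed budget vs. covering target: The Partial Set Cover boundary for bounded VC-dimension. arXiv:2608.03801, 2026.

Lin, B. Constant approximating $k$-Clique is W[1]-hard. *STOC*, 2021.

Matoušek, J. Bounded VC-dimension implies a fractional Helly theorem. *Discrete Comput. Geom.*, 31(2), 2004.

Moran, S. and Yehudayoff, A. Sample compression schemes for VC classes. *J. ACM*, 63(3), 2016.

Oliver, J. J. Decision graphs: An extension of decision trees. *AISTATS*, 1993.

Ordyniak, S. and Szeider, S. Parameterized complexity of small decision tree learning. *AAAI*, 2021.

Ordyniak, S., Paesani, G., Rychlicki, M., and Szeider, S. A general theoretical framework for learning smallest interpretable models. *AAAI*, 2024.

Rivest, R. L. and Sloan, R. Learning complicated concepts reliably and usefully. *AAAI*, 1988.

Sinha, R. K. and Thathachar, J. S. Efficient oblivious branching programs for threshold and mod functions. *J. Comput. Syst. Sci.*, 55(3), 1997.

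# Appendix

## A. Additional Material for Section 4

### A.1. Proof of Theorem 4.1

A *2-CSP* has variables $x_1,\dots,x_k$ with values in $\mathbb Z_N$ and constraints that each specify the allowed value pairs for two variables. It is *$r$-list satisfiable* if each variable can be given a list of at most $r$ values such that every constraint has an allowed pair in the product of its two lists.

Guruswami et al. (2024b, Theorem 2) prove the following. For each fixed $r$, unless FPT = W[1], no algorithm that is FPT for $k$ distinguishes satisfiable instances from instances that are not $r$-list satisfiable. We reduce from this problem with $r=4g^2$. We may assume that every constraint has an allowed pair.

**Intuition:** An example describes a union of intervals on a line, and a perfect classifier must place a cut in one of the intervals of each blue example. Where the classifier has few cuts, we can cover all but a few points by intervals that avoid them. The remaining points yield short lists of values.

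The classifier might concentrate its cuts on a few variables. To prevent this, we encode the assignment by the Hadamard code, as Lin (2021) did for CLIQUE. Every value can then be read from many disjoint pairs of positions.

**Construction:** Let $K:=2^k$, $M:=16g+8$, and $s:=2MK$. Identify $P:=\{0,1\}^k\times\mathbb Z_N$ with $[KN]$ in such a way that each *block* $P_a:=\{a\}\times\mathbb Z_N$ is an interval. Let $u_i$ be the $i$th unit vector.

A *frame* consists of a constraint on $(x_i,x_j)$ and two vectors $a,b\in\{0,1\}^k$ with $a[i]=b[j]=0$. Its blocks are $P_a$, $P_{a+u_i}$, $P_b$, and $P_{b+u_j}$, which need not be distinct. A *valid quadruple* of the frame consists of points

$$(a,y),\quad(a+u_i,y'),\quad(b,z),\quad(b+u_j,z')$$

such that the constraint allows $(y'-y,\;z'-z)$. A set $Y\subseteq P$ is *forced* if, for some frame, it meets every valid quadruple of that frame. Forced sets are nonempty.

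There are $2M=32g+16$ features $\ell_1,r_1,\dots,\ell_M,r_M$. Consider all integer vectors with $0\le\ell_\mu\le r_\mu\le KN$ for every $\mu\in[M]$.

- The vector is a red example if $\ell_\mu=r_\mu$ for all $\mu$.
- It is a blue example if the union of the integer intervals $(\ell_\mu,r_\mu]$ is forced.

All other vectors are discarded. No vector gets both colors. There are at most $(KN+1)^{2M}$ examples, and since $M$ is constant the construction takes FPT time for $k$.

**Correctness:** (⇒) Let $x$ be a satisfying assignment and define

$$Q:=\Big\{\Big(a,\ \sum_i a[i]\,x_i\Big):a\in\{0,1\}^k\Big\}.$$

This set has $K$ points and contains a valid quadruple of every frame. So it meets every forced set.

Build a BDD that goes through all pairs $(\mu,p)\in[M]\times Q$. For each pair it tests $\ell_\mu<p$ and then $r_\mu\ge p$, and it answers blue if both hold. If no pair succeeds, it answers red. This BDD is perfect and has size at most $2MK=s$.

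(⇐) Suppose that a perfect classifier uses at most $gs=2gMK$ cuts. Every cut has the form "value $<p$" for some $p\in P$. Either the $\ell$-features or the $r$-features carry at most $gMK$ of the cuts. Fix such a side, and let $C_\mu\subseteq P$ be the positions of the cuts on its $\mu$th feature.

**Claim A.1.** Every blue example has an index $\mu$ with $C_\mu\cap(\ell_\mu,r_\mu]\ne\emptyset$.

*Proof of Claim.* Otherwise, for each $\mu$, change the feature on the fixed side to the value of its partner. No cut changes its outcome, but the resulting example is red. ∎

The *load* of a set $Y\subseteq P$ is $\sum_\mu|C_\mu\cap Y|$. Scan each block from left to right. Take the longest, possibly empty, interval that starts at the current position, stays in the block, and has load at most $M/2$. Call it a *piece*. If the block is not exhausted, declare the next point a *breakpoint* and continue after it.

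A piece together with the following breakpoint has load greater than $M/2$. So a block of load $z$ has at most $2z/M$ breakpoints and at most $2z/M+1$ pieces.

For each $i\in[k]$, the blocks form $K/2$ disjoint pairs $(P_a,P_{a+u_i})$ with $a[i]=0$. The total load is at most $gMK$, so some pair has load at most $2gM$. Fix such a pair and write $a_i$ for its vector $a$. The pair contains at most $4g$ breakpoints and at most $4g+2$ pieces. Define

$$L_i:=\{y'-y:\ (a_i,y)\text{ and }(a_i+u_i,y')\text{ are breakpoints}\}.$$

Then $|L_i|\le(2g)^2=r$. We show that these lists satisfy the 2-CSP.

Suppose that a constraint on $(x_i,x_j)$ has no allowed pair in $L_i\times L_j$. Consider the frame given by this constraint, $a_i$, and $a_j$. None of its valid quadruples consists only of breakpoints. Hence the union of the pieces in its blocks is forced.

There are at most $8g+4=M/2$ such pieces. Each has load at most $M/2$ and is therefore disjoint from $C_\mu$ for at least $M/2$ indices $\mu$. We can thus greedily assign distinct indices to the pieces so that each piece is disjoint from its set $C_\mu$. Give the empty interval $(0,0]$ to all other indices. This defines a blue example that contradicts Claim A.1.

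Thus the 2-CSP is $r$-list satisfiable. Since $s$ depends only on $k$ and $g$, the theorem follows. □

### A.2. Proof of Theorem 4.2

A *label cover* instance is a bipartite multigraph without isolated vertices, with edge multiset $\Lambda$ and a nonempty label set $\Sigma_u$ for each vertex $u$. Each edge $\omega=(u,v)$, with $u$ on the left, has a map $\pi_\omega\colon\Sigma_u\to\Sigma_v$. A labeling satisfies $\omega$ if $\pi_\omega$ maps the label of $u$ to the label of $v$. The *value* is the largest fraction of edges that a labeling satisfies.

**Lemma A.2.** *Assume the ETH. For each $\sigma>0$ there is a constant $\Delta$ such that no algorithm that is FPT for $|\Lambda|$ distinguishes value 1 from value less than $\sigma$ on instances of maximum degree at most $\Delta$.*

*Proof.* This is a standard consequence of three results. First, Guruswami et al. (2024a, Theorem 1.2) show that under the ETH there is a constant $\varepsilon_0>0$ with the following property. No FPT algorithm distinguishes satisfiable 2-CSPs from those in which every assignment violates an $\varepsilon_0$-fraction of the constraints. The numbers of variables and constraints in their instances are bounded in terms of the parameter.

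Second, the degree reduction of Dinur (2007, Lemma 4.1) makes the degree constant. It preserves satisfiability, increases the number of constraints by a constant factor, and decreases the gap by a constant factor that does not depend on the alphabet.

Now create a left vertex for each constraint, whose labels are its allowed pairs, and join it to its two variables. This gives bounded-degree label cover with value 1 or at most $1-\varepsilon_1$, for a constant $\varepsilon_1>0$.

Third, the $h$-fold parallel repetition of a label cover instance of value at most $1-\varepsilon_1$ has value at most $(1-\varepsilon_1^2/16)^h$ (Dinur & Steurer, 2014). A constant $h$ brings this below $\sigma$ and keeps the degrees bounded. □

**Intuition:** The features are labels. A learner that knows the right label of a left vertex needs one test for it. A learner that does not know it sees many copies of the class of an example, of which up to $\alpha$ are flipped. It must therefore contain an $\alpha$-tolerant BDD.

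**Construction:** We prove both parts together and take the larger of the two resulting constants $c$. Let $\rho:=\beta(\alpha)$ for part 1 and $\rho:=2\alpha+1$ for part 2. Set

$$R:=\lceil4\rho/\varepsilon\rceil,\qquad\theta:=\frac{\varepsilon}{2\rho},\qquad Z:=\frac{2\rho(R+2)}{\theta},\qquad\sigma:=\frac{\theta}{2\rho Z}.$$

Take an instance from Lemma A.2 for this $\sigma$, and let $s:=(R+2)|\Lambda|$.

*Features.* For each left vertex $u$ and each $i\in[R\deg(u)]$, create a *left block* of binary features $(u,i,a)$ with $a\in\Sigma_u$. For each right vertex $v$ and each $j\in[\deg(v)]$, create a *right block* of binary features $(v,j,z,+)$ and $(v,j,z,-)$ with $z\in\Sigma_v$. There are $R|\Lambda|$ left blocks and $|\Lambda|$ right blocks.

*Examples.* A *triple* $(\omega,i,j)$ consists of an edge $\omega=(u,v)$, a block $i$ of $u$, and a block $j$ of $v$. For each triple and each $A\subseteq\Sigma_u$ with $|A|\le\alpha$, create two examples.

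- The blue example has ones exactly at $(u,i,a)$ for $a\notin A$ and at $(v,j,\pi_\omega(a),+)$ for $a\in A$.
- The red example has ones exactly at $(u,i,a)$ for $a\in A$ and at $(v,j,\pi_\omega(a),-)$ for $a\in A$.

If $A\ne\emptyset$, then the sign determines the color. If $A=\emptyset$, then the red example is zero and the blue one is not. So no vector gets both colors. The construction takes polynomial time, since $\alpha$, $R$, and $\Delta$ are constants.

**Claim A.3.** The data set is $(c,\alpha)$-bounded for $c:=1+2^{\alpha+1}R\Delta^2$.

*Proof of Claim.* Let $X$ be a set of $k\ge1$ features. For a triple $\tau$, let $k_\tau$ be the number of features of $X$ in its two blocks. If $k_\tau=0$, then all examples of $\tau$ vanish on $X$.

Otherwise, fix a color, and with it a sign. The *type* of a label $a$ is the feature $(u,i,a)$ if this lies in $X$. Failing that, it is the feature $(v,j,\pi_\omega(a),\pm)$ with the fixed sign if this lies in $X$. Failing both, it is "none". The restriction of an example to $X$ is determined by the types of the at most $\alpha$ labels in $A$. So the examples of $\tau$ have at most $2(k_\tau+1)^\alpha\le2^{\alpha+1}k_\tau^\alpha$ restrictions.

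Each feature belongs to at most $R\Delta^2$ triples. Hence $\sum_\tau k_\tau^\alpha\le k^{\alpha-1}\sum_\tau k_\tau\le R\Delta^2k^\alpha$. ∎

**Correctness:** (⇒) Let $x$ be a labeling that satisfies all edges. Build a BDD that first tests all features $(v,j,x_v,-)$ and answers red if one of them is 1. It then tests all features $(u,i,x_u)$ and $(v,j,x_v,+)$ and answers blue if one of them is 1. Otherwise it answers red. Its size is at most $s$.

Consider the two examples of a triple and a set $A$. If $x_u\in A$, then the red example has a one at $(v,j,x_v,-)$ and the blue example has a one at $(v,j,x_v,+)$. If $x_u\notin A$, then the blue example has a one at $(u,i,x_u)$, while the red example is zero on all tested left and plus features. Blue examples are zero on all minus features. So the BDD is perfect.

(⇐) Consider a perfect classifier of *cost* at most $(\rho-\varepsilon)s$. In part 1 it is a BDD and the cost counts split vertices. In part 2 the cost counts the features it uses. In both cases the cost is a sum over the blocks.

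For each vertex $u$ on either side, fix one of its blocks of smallest cost $n_u$. Let $L_u$ be the set of labels that occur in the features used in this block, so that $|L_u|\le n_u$. For a uniformly random edge $(u,v)$ we have

$$R\cdot\mathbb E[n_u]+\mathbb E[n_v]\le(\rho-\varepsilon)(R+2).$$

By the choice of $R$, this implies $\mathbb E[n_u]\le\rho-\varepsilon/2$. It also implies $\mathbb E[n_v]\le\rho(R+2)$. Markov's inequality gives $\Pr[n_u<\rho]\ge\theta$ and $\Pr[n_v>Z]\le\theta/2$. Thus at least a $\theta/2$-fraction of the edges are *light*, meaning that $n_u<\rho$ and $n_v\le Z$.

**Claim A.4.** Every light edge $\omega=(u,v)$ satisfies $\pi_\omega(L_u)\cap L_v\ne\emptyset$.

*Proof of Claim.* Suppose not, and let $i$ and $j$ be the fixed blocks of $u$ and $v$. Set all features outside block $i$ of $u$ to zero. The classifier becomes a Boolean function $\varphi$ of the features $(u,i,a)$ with $a\in L_u$, where we read blue as 1.

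Let $A\subseteq L_u$ with $|A|\le\alpha$, and consider the two examples of $(\omega,i,j)$ and $A$. The classifier uses none of their nonzero right features, so it agrees with $\varphi$ on them. Hence $\varphi$ is 0 on the vector with ones exactly in $A$, and 1 on the vector with zeros exactly in $A$. That is, $\varphi$ is $\alpha$-tolerant.

In part 1, $\varphi$ has a BDD of size at most $n_u<\beta(\alpha)$. In part 2, it has at most $n_u\le2\alpha$ variables. Both are impossible. ∎

Label each vertex $u$ independently and uniformly from $L_u$, and arbitrarily if $L_u$ is empty. By Claim A.4, a light edge is satisfied with probability at least $1/(\rho Z)$. The label cover instance therefore has value at least $\theta/(2\rho Z)=\sigma$. Since $s$ depends only on $|\Lambda|$ and constants, Lemma A.2 completes the proof. □

### A.3. Proof of Proposition 4.3

DENSEST $k$-SUBGRAPH asks for $k$ vertices of a graph that span as many edges as possible. Under Gap-ETH it has no constant-factor approximation that is FPT for $k$ (Chalermsook et al., 2017). Suppose that a $(g,1)$-approximation as in the statement exists, with $g\ge1$. Let a graph with $z$ edges and an integer $k\ge2$ be given.

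Create a binary feature for each vertex. For each edge, create a blue example with ones at its two endpoints. For each vertex, create $z+1$ red copies of its unit vector. Then $D=2$ and $\delta\le4$. For each $p\in[z]$, run the approximation with $s:=2k$ and $t:=z-p$.

Suppose that a set $S$ of $k$ vertices spans $p$ edges. A BDD of size at most $2k$ can answer blue exactly if at least two features of $S$ are 1, and it makes $z-p$ errors. So the approximation returns a BDD that tests a set $X$ of at most $2gk$ features and makes at most $z-p$ errors.

This BDD classifies all red examples correctly, since each has more than $t$ copies. If an edge has an endpoint outside $X$, then its example follows the same path as the unit vector of its other endpoint and is dirty. Hence $X$ spans at least $p$ edges.

If $|X|\le k$, we extend $X$ to $k$ vertices. Otherwise, by averaging, some $k$ vertices of $X$ span at least

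$$p\cdot\frac{k(k-1)}{|X|(|X|-1)}\ge\frac{p}{8g^2}$$

edges, and we find them by trying all subsets of $X$. Taking the best result over all $p$ gives an FPT $8g^2$-approximation for DENSEST $k$-SUBGRAPH, a contradiction. □
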